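\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\thetane}{\theta^{\mathrm{NE}}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\Abar}{\overline A}

\title{Local Linear Convergence of LM--MultiLRSGA via a Single Broyden Matrix: A Two-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Foglia, Pisani and Colao that LM--MultiLRSGA, a limited-memory method for differentiable games, converges locally and linearly to a Nash equilibrium at which the game Jacobian has positive definite symmetric part. The proof has two steps. First, the secant matrices of the players are the block rows of one Broyden matrix, whose Frobenius norm is bounded by Pythagoras' theorem and dominates the norm of the skew correction. Second, expanding one square shows that the distance to the equilibrium contracts. No frozen maps, spectral analysis or block estimates are needed. The constants are explicit, and it suffices that the game gradient be Lipschitz continuous and differentiable at the equilibrium. As a complement, we show that under the original smoothness assumptions all constants can be chosen independently of the memory length.
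\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a differentiable game, each of $h\ge2$ players controls one block of a vector $\theta=(\theta_1,\dots,\theta_h)$ and seeks to solve
\begin{equation}
\label{eq:game}
\min_{\theta_i} f_i(\theta_1,\dots,\theta_h),\qquad i=1,\dots,h.
\end{equation}
Simultaneous gradient steps may rotate around an equilibrium of \eqref{eq:game}. SGA \citep{balduzzi} counters the rotation with the antisymmetric part of the game Jacobian; LRSGA \citep{lrsga} estimates this part by Broyden updates \citep{broyden} for two players; MultiLRSGA \citep{multilrsga} does so for $h$ players; and LM--LRSGA \citep{lmlrsga} is a two-player version that keeps only a few secant pairs. Foglia, Pisani and Colao \citep{source} combine the last two methods into LM--MultiLRSGA, the first phase of their multi-objective optimizer. Their main theoretical result, Theorem~1 of \citep{source}, is its local linear convergence.

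Their proof bounds the secant matrix of each player, then each block of the skew correction, and then the whole correction by the block Cauchy--Schwarz argument of \citep{multilrsga}. It next freezes the correction and linearizes the iteration. The linearized maps are controlled by a symmetric-part identity, a spectral stability proposition and commutator bounds on the error of the correction. Finally, uniform contractivity and a quadratic Taylor remainder lead back to the nonlinear iteration. For the spectral facts and for this last stage, \citep{source} refers to the two-player analysis \citep{lmlrsga}, which we describe only as it is reported in \citep{source}. We know of no other proof of the theorem.

\paragraph{Main Contributions.}
We prove the full theorem in two steps, without importing any result. The first step treats all players at once. Stacked on top of each other, their secant matrices form an ordinary Broyden matrix, and the correction is its antisymmetric part with some entries erased. Neither antisymmetrizing nor erasing increases the Frobenius norm, so the block estimate and its factor $h-1$ disappear. The second step uses the Jacobian just once, to find a ball on which the game gradient points away from the equilibrium. On this ball the correction is a small relative error in a gradient step. It need not be frozen or compared with the true antisymmetric part, and there is no remainder to carry through the iteration.

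Both steps rest on known ideas. Bounding each secant term by a Lipschitz constant and counting the terms is done in Lemma~3 of \citep{source}, following \citep{lmlrsga}, and has a precedent in the analysis of L-BFGS \citep{lbfgs}. The use of orthogonality and the Frobenius norm for Broyden updates is classical \citep{bdm}. The second step is the contraction argument for strongly monotone maps of Zarantonello \citep{zarantonello}, with a relative error in the sense of Polyak \citep{polyak}; Vasin et al.\ \citep{vasin} prove the corresponding result for inexact gradient descent--ascent. Our contribution is the observation that, after stacking, these elementary tools give the whole theorem.

Section~\ref{sec:method} defines the method and puts it in stacked form. Section~\ref{sec:theory} contains the complete proof, and Section~\ref{sec:conclusion} comments on its scope. The appendix, which the proof does not use, removes the dependence on the memory length.

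\section{Method}
\label{sec:method}

Let $\theta_i\in\mathbb R^{d_i}$ and $d=\sum_i d_i$, and let the losses be defined on an open set $\Omega\subset\mathbb R^d$. The game gradient is
\[
F(\theta):=\bigl(\partial_{\theta_1}f_1(\theta),\dots,\partial_{\theta_h}f_h(\theta)\bigr)\in\mathbb R^d .
\]
Throughout, $F$ is $L$-Lipschitz on $\Omega$. In \citep{source} each $\partial_{\theta_i}f_i$ is assumed $L_i$-Lipschitz, so one may take $L=(\sum_iL_i^2)^{1/2}$. We write $\|\cdot\|_2$ for the Euclidean norm and its operator norm, $\|\cdot\|_\Fro$ for the Frobenius norm, and $B_r(\theta)$ for the ball of radius $r$ about $\theta$.

\subsection{The iteration: Limited-memory MultiLRSGA}

Fix a memory length $\ell\ge1$. To the step from $\theta^t$ to $\theta^{t+1}$ associate
\[
s^t:=\theta^{t+1}-\theta^t,\qquad
y^t:=F(\theta^{t+1})-F(\theta^t),\qquad
p_t:=\|s^t\|_2^{-2},\qquad
V_t:=I-p_t\,s^t(s^t)^\top ,
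\]
and let $y_i^t\in\mathbb R^{d_i}$ be the $i$-th block of $y^t$. At iteration $k$, player $i$ uses the matrix
\begin{equation}
\label{eq:secant}
M_{i,k}:=\sum_{t=m}^{k-1}p_t\,y_i^t(s^t)^\top V_{t+1}\cdots V_{k-1}\in\mathbb R^{d_i\times d},
\qquad m:=\max\{0,k-\ell-1\},
\end{equation}
where empty sums are $0$ and empty products are $I$. This is the matrix $M_{i,k}^{(\ell)}$ of \citep{source}: the term coming from its rank-one base $H_{0,i}^k$ is the summand $t=k-\ell-1$. With $[M_{i,k}]_j$ denoting the $j$-th block column, the skew correction $\Abar_k\in\mathbb R^{d\times d}$ has blocks
\begin{equation}
\label{eq:correction}
[\Abar_k]_{ii}:=0,\qquad
[\Abar_k]_{ij}:=\tfrac12\bigl([M_{i,k}]_j-([M_{j,k}]_i)^\top\bigr)\quad(i\ne j).
\end{equation}
For parameters $\eta,\tau>0$, LM--MultiLRSGA is the iteration
\begin{equation}
\label{eq:iteration}
\theta^{k+1}=\theta^k-\eta\,(I-\tau\Abar_k)F(\theta^k).
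\end{equation}
As in the theorem of \citep{source}, gradients and secant pairs are exact. Two conventions complete the definition. For $k\le\ell$, formula \eqref{eq:secant} uses the pairs available so far; other start-up rules are covered after Theorem~\ref{thm:main}. If $s^k=0$, the method stops and the sequence is continued as a constant. We shall see that this happens only at the equilibrium.

\subsection{The stacked form: one Broyden matrix for all players}

Let $M_k\in\mathbb R^{d\times d}$ have block rows $M_{1,k},\dots,M_{h,k}$. It is given by \eqref{eq:secant} with $y^t$ in place of $y_i^t$. In other words, $M_k$ is obtained from $X=0$ by the at most $\ell+1$ Broyden updates
\begin{equation}
\label{eq:broyden}
X\longmapsto XV_t+p_t\,y^t(s^t)^\top,\qquad t=m,\dots,k-1.
\end{equation}
Definition \eqref{eq:correction} says that $\Abar_k$ is $\tfrac12(M_k-M_k^\top)$ with its diagonal blocks set to zero.

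\section{Limited-memory MultiLRSGA: local theory in two steps}
\label{sec:theory}

\paragraph{Boundedness of the correction.}
The first step uses only the Lipschitz continuity of $F$.

\begin{lemma}[Frobenius bound]
\label{lem:bound}
If $\theta^0,\dots,\theta^k\in\Omega$ and $s^t\neq0$ for $t<k$, then $\|\Abar_k\|_2\le L\sqrt{\ell+1}$.
\end{lemma}

\begin{proof}
The rows of $XV_t$ are the orthogonal projections of the rows of $X$ onto $(s^t)^\perp$, while the rows of $p_t\,y^t(s^t)^\top$ are parallel to $s^t$. By Pythagoras' theorem,
\[
\bigl\|XV_t+p_t\,y^t(s^t)^\top\bigr\|_\Fro^2
=\|XV_t\|_\Fro^2+\frac{\|y^t\|_2^2}{\|s^t\|_2^2}
\le\|X\|_\Fro^2+L^2 .
\]
There are at most $\ell+1$ updates in \eqref{eq:broyden}, so
\[
\|\Abar_k\|_2\le\|\Abar_k\|_\Fro\le\tfrac12\|M_k-M_k^\top\|_\Fro\le\|M_k\|_\Fro\le L\sqrt{\ell+1}.
\qedhere
\]
\end{proof}

\paragraph{Local convergence.}
The next statement contains Theorem~1 of \citep{source}. That theorem also assumes that $\Omega$ is convex and $f_i\in C^3(\Omega)$, and it asserts the existence of the constants that are specified here.

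\begin{theorem}[Local linear convergence of LM--MultiLRSGA]
\label{thm:main}
Let $F$ be $L$-Lipschitz on $\Omega$ and differentiable at a point $\thetane\in\Omega$ with $F(\thetane)=0$. Suppose that the symmetric part $S^*$ of $DF(\thetane)$ is positive definite, and put $\mu:=\tfrac12\lambda_{\min}(S^*)$. Then there is $r>0$ with the following property. Whenever $\ell\ge1$,
\[
0<\tau<\bar\tau(\ell):=\frac{\mu}{2L^2\sqrt{\ell+1}},\qquad
0<\eta<\bar\eta:=\frac{\mu}{8L^2},\qquad
\theta^0\in B_r(\thetane),
\]
the iterates \eqref{eq:iteration} stay in $B_r(\thetane)$ and satisfy
\begin{equation}
\label{eq:rate}
\|\theta^k-\thetane\|_2\le q^k\,\|\theta^0-\thetane\|_2\quad(k\ge0),
\qquad q:=\sqrt{1-\eta\mu/2}\in(0,1).
\end{equation}
\end{theorem}

\begin{proof}
By differentiability, $\langle F(\thetane+e),e\rangle=e^\top S^*e+o(\|e\|_2^2)$. Hence there is a ball $B_r(\thetane)\subset\Omega$ whose points $\thetane+e$ satisfy
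\begin{equation}
\label{eq:ball}
\langle F(\thetane+e),e\rangle\ge\mu\|e\|_2^2,
\qquad
\|F(\thetane+e)\|_2\le L\|e\|_2 .
\end{equation}
In particular $\mu\le L$, and so $q\in(0,1)$.

Suppose that the method has produced $\theta^0,\dots,\theta^k$ in this ball. Set $e:=\theta^k-\thetane$ and $g:=F(\theta^k)-\tau\Abar_kF(\theta^k)$. Lemma~\ref{lem:bound} and the choice of $\tau$ give
\begin{equation}
\label{eq:small}
\|\tau\Abar_kF(\theta^k)\|_2\le\tau L\|\Abar_k\|_2\,\|e\|_2\le\tfrac{\mu}{2}\|e\|_2 .
\end{equation}
Together with \eqref{eq:ball}, this yields
\begin{equation}
\label{eq:direction}
\langle g,e\rangle\ge\tfrac{\mu}{2}\|e\|_2^2,\qquad \|g\|_2\le2L\|e\|_2 .
\end{equation}
Thus $s^k=-\eta g$ vanishes only if $\theta^k=\thetane$, and
\[
\|\theta^{k+1}-\thetane\|_2^2
=\|e\|_2^2-2\eta\langle g,e\rangle+\eta^2\|g\|_2^2
\le(1-\eta\mu+4\eta^2L^2)\|e\|_2^2
\le q^2\|e\|_2^2 .
\]
So $\theta^{k+1}$ lies in the ball as well, and \eqref{eq:rate} follows by induction.
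\end{proof}

The radius $r$ does not depend on $\ell$, $\eta$ or $\tau$. As in \citep{source}, the factor $q$ is chosen after $\eta$; this is unavoidable, since the first step tends to zero with $\eta$. The shorter argument loses nothing in the bound on the correction: for $L=(\sum_iL_i^2)^{1/2}$, the bound of Lemma~\ref{lem:bound} is at most $\sqrt{h(\ell+1)}\max_iL_i$, which never exceeds the bound $(h-1)(\ell+1)\max_iL_i$ in Lemma~3 of \citep{source}.

The start-up rule, which \citep{source} leaves unspecified, does not affect the argument. Lemma~\ref{lem:bound} is unchanged if the correction is switched off until the memory is full, or if the memory is pre-filled with secant pairs of $F$ from $\Omega$. It also holds if, for $k\le\ell$, the updates \eqref{eq:broyden} start from a fixed matrix $X_0$, once $L$ is enlarged so that $\|X_0\|_\Fro\le L$.

\section{Conclusion}
\label{sec:conclusion}

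The local linear convergence of LM--MultiLRSGA follows from a Frobenius bound on one Broyden matrix and the expansion of one square. The proof also locates the source of the convergence: it comes from $S^*\succ0$, and the correction only has to be too small to spoil it. Like the original theorem, the result does not show that the correction accelerates the method. It does not cover the stochastic variant with averaged secant pairs, nor singular $S^*\succeq0$, which the full-memory analysis \citep{multilrsga} allows when the initial secant matrices are accurate.

\appendix

\section{Additional result: constants independent of the memory length}
\label{app:memory}

The role of $\ell$ is listed in \citep{source} as a topic for future work. In Theorem~\ref{thm:main} it enters only through $\bar\tau(\ell)$. This dependence can be removed when $DF$ is Lipschitz near $\thetane$, as it is for $f_i\in C^3(\Omega)$. The tool is the bounded deterioration estimate for Broyden updates, which goes back to Dennis \citep{dennis} and is rederived below. A version centered at the equilibrium is Proposition~1 of \citep{multilrsga}.

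\begin{proposition}[Convergence uniform in the memory length]
\label{prop:uniform}
In the setting of Theorem~\ref{thm:main}, suppose that $DF$ exists and is $K$-Lipschitz, with $K>0$, on a ball $B_r(\thetane)\subset\Omega$ where \eqref{eq:ball} holds. Put $R:=\min\{r,\mu/(12K)\}$. Then \eqref{eq:rate} holds for every $\ell\ge1$ whenever
\[
0<\tau<\frac{\mu}{12L^2},\qquad 0<\eta<\frac{\mu}{8L^2},\qquad \theta^0\in B_R(\thetane).
\]
\end{proposition}

\begin{proof}
We run the induction of Theorem~\ref{thm:main}. Lemma~\ref{lem:bound} entered it only through \eqref{eq:small}, so it is enough to show $\|\Abar_k\|_2\le6L$, given \eqref{eq:rate} up to index $k$ and \eqref{eq:direction} at the earlier steps. Since $1-q\ge\eta\mu/4$, these hypotheses bound the length of the path:
\[
\sum_{t<k}\|s^t\|_2\le\sum_{t<k}2\eta L\,q^tR\le\frac{8LR}{\mu}\le\frac{2L}{3K}.
\]
Write $H_t:=DF(\theta^t)$, so that $\|H_t\|_2\le L$, and let $X_m=0,X_{m+1},\dots,X_k=M_k$ be the successive matrices in \eqref{eq:broyden}. Then
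\[
X_{t+1}-H_{t+1}=(X_t-H_t)V_t+p_t\,(y^t-H_ts^t)(s^t)^\top+(H_t-H_{t+1}).
\]
The vector $y^t-H_ts^t=\int_0^1\bigl(DF(\theta^t+us^t)-H_t\bigr)s^t\,du$ has norm at most $\tfrac K2\|s^t\|_2^2$, and $\|V_t\|_2\le1$. Therefore
\[
\|X_{t+1}-H_{t+1}\|_2\le\|X_t-H_t\|_2+\tfrac32K\|s^t\|_2 .
\]
Summing over $t=m,\dots,k-1$ gives $\|M_k\|_2\le\|H_k\|_2+\|H_m\|_2+L\le3L$. The matrix $\tfrac12(M_k-M_k^\top)$ thus has operator norm at most $3L$. So does each of its diagonal blocks, and hence its block-diagonal part. Since $\Abar_k$ is the difference of that matrix and its block-diagonal part, $\|\Abar_k\|_2\le6L$.
\end{proof}

\end{document}
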